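# Lazy TANDEM: Near-Optimal Bi-Level Data Mixture Optimization with Cached Twin Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the proportions of $M$ training domains is a bi-level optimization problem. Wang et al. showed that the twin-network method TANDEM approaches stationarity at the rate $\mathcal O(T^{-1/4})$ in $T$ episodes, each of which visits every domain. Sharper analyses of penalty methods give $T^{-1/2}$. We improve on both. With the work of $T$ passes over the domains, our method reaches
$$\tilde{\mathcal O}\big(M^{-1/4}T^{-1/2}+M^{1/6}T^{-2/3}\big)$$
in TANDEM's stationarity measure, under weaker assumptions than TANDEM's. Equivalently, accuracy $\epsilon$ costs $\tilde{\mathcal O}(\sqrt M\epsilon^{-2}+M^{5/4}\epsilon^{-3/2})$ single-domain queries instead of $M\epsilon^{-2}$. For every $\delta>0$, this is optimal among randomized algorithms up to a factor $\epsilon^{-\delta}$ when $\epsilon^{-\delta}\le M\le\epsilon^{-2+\delta}$. For the Frank–Wolfe gap, the rate is $\tilde{\mathcal O}(M^{-1/4}T^{-1/2}+T^{-2/3})$.

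## 1 Introduction

A language model is trained on text from many sources, and the weight given to each source affects what it learns. Data mixture optimization (DMO) selects these weights so that the trained model has a small validation loss.

TANDEM [1] does this with two models. A proxy model is trained on the mixture, a reference model also sees validation data, and their per-domain loss difference moves the mixture. The main theorem of [1] gives stationarity $\mathcal O(T^{-1/4})$ after $T$ episodes. For general bi-level problems, penalty and related methods attain $T^{-1/2}$ up to logarithms [7–10]. This is the best possible dimension-free rate when the objective is a single black box [11].

A mixture, however, consists of $M$ losses that can be evaluated separately, and these methods pay for all of them at every update. We show that most of this work is unnecessary. The gradients of one domain at the two twins determine both the domain's usefulness and the derivative of that usefulness. One pass over the domains therefore predicts the whole hyper-gradient with quadratically small error, and it can serve many updates.

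Our contributions are the following.

- We introduce Lazy TANDEM. It improves the $M\epsilon^{-2}$ query bound by the factor $\min\{\sqrt M,(M\epsilon^2)^{-1/4}\}$, up to a logarithm, and is never of larger order than that bound.
- We prove a lower bound for all randomized algorithms that matches both terms of the new bound. The complexity of DMO changes regime at $M=\epsilon^{-2/3}$.
- For the Frank–Wolfe gap, we obtain the rate $\tilde{\mathcal O}(T^{-2/3})$ whenever $M\ge T^{2/3}$, with constants that depend only on the individual domains.

## 2 Methodology

### 2.1 Problem Formulation

Let $\mathcal A\subset\mathbb R^M$ be the probability simplex. Write $g_m:\mathbb R^d\to\mathbb R$ for the training loss of domain $m$, $g_\alpha=\sum_m\alpha_mg_m$ for the mixed loss, and $f$ for the validation loss. The problem is
$$\min_{\alpha\in\mathcal A}\ \mathcal H(\alpha):=f(w^*(\alpha)),\qquad w^*(\alpha)=\arg\min_w g_\alpha(w).\tag{1}$$

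**Cost.** Write $f=\frac1M\sum_mf_m$. A *query* $(m,w)$ returns the values and gradients of $g_m$ and $f_m$ at $w$. Taking $f_m=f$ treats the validation set as one block and needs no assumption beyond [1]. Alternatively, $f_m$ can be the rescaled validation loss of domain $m$, provided each is smooth. A *pass* is $M$ queries. One TANDEM episode costs at least one pass.

**Stationarity.** The measure used in [1] is
$$\mathcal G_\eta(\alpha)=\eta^{-1}\|\alpha-\Pi_{\mathcal A}(\alpha-\eta\nabla\mathcal H(\alpha))\|_2 .$$
For $p\in\{1,2\}$ we bound the steepest feasible slope
$$\mathcal S_p(\alpha)=\sup_{\beta\in\mathcal A\setminus\{\alpha\}}\frac{\langle\nabla\mathcal H(\alpha),\alpha-\beta\rangle_+}{\|\alpha-\beta\|_p}.$$
The projection inequality gives $\mathcal G_\eta\le\mathcal S_2$ for every $\eta>0$. The Frank–Wolfe gap $\max_{\beta\in\mathcal A}\langle\nabla\mathcal H(\alpha),\alpha-\beta\rangle$ is at most $2\mathcal S_1$.

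### 2.2 Cached Twin Gradients for Bi-level Data Mixture Optimization

**Algorithm Procedure.** Let $u$ be the proxy model, $w$ the reference model and $\gamma$ the penalty. We describe the pair by $z=(u,v)$, where $v=\gamma(u-w)$. Define
$$\Phi_m(z)=\big(\nabla g_m(u),\ \gamma(\nabla g_m(u)-\nabla g_m(w))\big),\qquad \Xi_m(z)=(0,\nabla f_m(w)),$$
$$R(\alpha,z)=\sum_m\alpha_m\Phi_m(z)-\frac1M\sum_m\Xi_m(z).\tag{2}$$
Superscripts $1,2$ on $\Phi_m$ and $R$ denote their two blocks. Every $q$ steps we store the current pair $\bar z$ and all the vectors $\Phi_m(\bar z)$. We call this the *cache*.

***Update on $u$ and $w$.*** The step $z\leftarrow z-R(\alpha,z)/L$ is one gradient step on $g_\alpha$ for $u$ and one on $g_\alpha+f/\gamma$ for $w$. These are TANDEM's probing updates. We take one such step per mixture update, using an estimate $\hat R_t$ of $R(\alpha^t,z_t)$.

The estimate is exact when the cache is refreshed. At other steps, put $\xi=\alpha^t-\alpha^{t-1}$. Draw $i\sim\alpha^t$, $j\sim|\xi|/\|\xi\|_1$ and a uniform index $l$, and form
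$$X=\Phi_i(z_t)-\Phi_i(z_{t-1})+\|\xi\|_1\operatorname{sign}(\xi_j)\big(\Phi_j(z_{t-1})-\Phi_j(\bar z)\big)-\Xi_l(z_t)+\Xi_l(z_{t-1}).$$
With $\bar X$ the mean of $n_b$ independent copies, set
$$\hat R_t=\hat R_{t-1}+\sum_m\xi_m\Phi_m(\bar z)+\bar X.\tag{3}$$

***Update on $\alpha$.*** The hyper-gradient is predicted from the cache, with no query:
$$\Delta^t_m=-\langle\Phi^1_m(\bar z),v_t\rangle-\langle\Phi^2_m(\bar z),u_t-\bar u\rangle.\tag{4}$$
The mixture then moves by at most $\tau$:
$$\alpha^{t+1}\in\arg\min\{\langle\Delta^t,\beta\rangle:\ \beta\in\mathcal A,\ \|\beta-\alpha^t\|_p\le\tau\}.\tag{5}$$

**Convergence Analysis.** After the twins have moved a distance $r$, the age of the cache adds an error of order $r^2$ to each coordinate of (4). For Euclidean accuracy $\epsilon$, a cache is thus usable up to $r\approx\sqrt\epsilon M^{-1/4}$. The sampling in (3) costs less than a pass up to $r\approx\epsilon\sqrt M$. The mixture travels a total distance $\mathcal O(1/\epsilon)$, so about $1/(\epsilon r)$ passes suffice.

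**Theorem 1 (informal).** *Under the assumptions of Appendix A, using $T$ passes, Lazy TANDEM returns with high probability a mixture with*
$$\mathcal S_2=\tilde{\mathcal O}\big(M^{-1/4}T^{-1/2}+M^{1/6}T^{-2/3}\big)\quad\text{if }p=2,$$
$$\mathcal S_1=\tilde{\mathcal O}\big(M^{-1/4}T^{-1/2}+T^{-2/3}\big)\quad\text{if }p=1.$$
*The bound $\mathcal O(T^{-1/2})$ also holds in both cases.*

The formal statement and proof are in Appendix A.

### 2.3 Lazy TANDEM Improves Existing Guarantees

Table 1 compares the bounds for problem (1).

| Result | Queries for accuracy $\epsilon$ | Accuracy after $T$ passes |
|---|---|---|
| TANDEM [1] | $M\epsilon^{-4}$ | $T^{-1/4}$ |
| Sharper first-order methods [7–10] | $M\epsilon^{-2}$ | $T^{-1/2}$ |
| Theorem 1, $p=2$ | $\sqrt M\epsilon^{-2}+M^{5/4}\epsilon^{-3/2}$ | $M^{-1/4}T^{-1/2}+M^{1/6}T^{-2/3}$ |
| Theorem 1, $p=1$ | $\sqrt M\epsilon^{-2}+M\epsilon^{-3/2}$ | $M^{-1/4}T^{-1/2}+T^{-2/3}$ |

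*Table 1. Logarithms and regularity constants are omitted.*

Finite-sum bi-level methods [12, 13] also depend on the square root of the number of summands, but they do not yield Theorem 1. Their summands would be $M\alpha_mg_m(w)$. These have smoothness of order $M$, or $\sqrt M$ in mean square, which cancels the saving.

### 2.4 The Limits of Domain Reweighting

**Theorem 2.** *For every $\delta\in(0,1)$ there are $\epsilon_0>0$ and values of the constants in Assumptions 1–3, with $p=2$, for which the following holds. Let $\epsilon\le\epsilon_0$, $\epsilon^{-\delta}\le M\le\epsilon^{-2+\delta}$ and $\eta\in(0,1]$. For every randomized algorithm making at most*
$$\epsilon^{\delta}\big(\sqrt M\epsilon^{-2}+M^{5/4}\epsilon^{-3/2}\big)$$
*queries, there is an instance on which its output satisfies $\mathcal G_\eta\le\epsilon$ with probability less than $1/3$. The training losses of this instance are strongly convex.*

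The proof, in Appendix B, builds a long valley whose only nearly stationary points lie at its end. Many short pieces of the valley are then hidden, so that crossing each one requires querying a large share of the domains.

## 3 Related Work

**Data Mixture Optimization.** DoReMi [2] and DoGE [3] learn domain weights with a proxy model. TANDEM [1] is the closest work, and our twin updates are taken from it. Das et al. [4] study how many model steps should separate two mixture updates. Our question is how many domains each update has to visit.

**Bi-level Optimization.** The penalty approach of [5, 6] was sharpened to $\tilde{\mathcal O}(\epsilon^{-2})$ for strongly convex lower levels [7], under PL conditions [8] and with constraints [9]. A single-loop method removes the logarithm [10].

Several of our ingredients are known. Joint tracking of the model and the adjoint vector appears in [12], and with finite differences in [14]. Recursion (3) adapts SARAH and SPIDER [15, 16]. Using one full pass throughout a ball is an idea from convex minimization of a maximum of losses [17]. A quadratic gradient error also produces the exponent $3/2$ in cubic regularization [18]. The new algorithmic ingredient is the predictor (4), which relies on the linearity of $g_\alpha$ in $\alpha$.

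**Stationary Points on Compact Sets.** In fixed dimension the exponent $2$ can be lowered [19–22]. For example, [20] obtains $\tilde{\mathcal O}(\epsilon^{-2+4/(n+1)})$ on the $n$-cube. This saving is only a constant factor once $n\gtrsim\log(1/\epsilon)$. Hidden-path lower bounds appear in [19–21], and the optimality of gradient descent in fixed dimension is studied in [22]. Making each link of a chain costly to discover follows the strategy of [23]. We claim no novelty for the single-level hardness implicit in Lemma 5. Its purpose is to provide pieces that can be hidden separately among the domains.

## 4 Conclusion

Caching the twins' per-domain gradients lets one pass over the data support many mixture updates. This improves TANDEM's guarantee beyond $T^{-1/2}$ per unit of work. In the range of Theorem 2, the resulting exponents of $M$ and $\epsilon$ are optimal.

## A Convergence of Lazy TANDEM

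In this appendix, $c$ and $C$ denote positive constants that depend only on $\mu,L,H,B,\rho,D$ below, and never on $M$ or $d$. Unmarked norms are Euclidean. Put
$$\mathcal T=\Big\{\xi\in\mathbb R^M:\sum_m\xi_m=0\Big\},\qquad \|y\|_*=\sup_{0\ne\xi\in\mathcal T}\frac{\langle y,\xi\rangle}{\|\xi\|_p},\qquad \nu=M^{1-1/p}.$$
Then $\|\xi\|_1\le\nu\|\xi\|_p$ and $\|y\|_*\le\nu\|y\|_\infty$.

### A.1 The Proposed Algorithm

For accuracy $\epsilon\in(0,1]$ and failure probability $\vartheta\in(0,1/2]$, set
$$\tau=c\epsilon,\qquad\gamma=\frac1\tau,\qquad t_{\max}=\Big\lceil\frac{8\rho B}{\mu\epsilon\tau}\Big\rceil+1,\qquad\iota=\log\frac{2t_{\max}}{\vartheta},$$
$$q=\big\lceil\min\{(\nu\tau)^{-1/2},(M/\iota)^{1/2}\}\big\rceil,\qquad n_b=\lceil C(q-1)\iota\rceil .$$
In particular,
$$\nu\tau(q-1)^2\le1,\qquad\iota(q-1)^2\le M.\tag{6}$$

**Algorithm 1 (Lazy TANDEM).**

*Warm-up.* Take $\lceil C\log(1/\tau)\rceil$ gradient steps of size $1/L$ on $g_{\alpha^0}$ to obtain $u$. Set $v=0$, so that $w=u$. Take the same number of exact steps $z\leftarrow z-R(\alpha^0,z)/L$, and call the result $z_0$.

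*For $t=0,\dots,t_{\max}-1$:*

1. If $q$ divides $t$, set $\bar z=z_t$, refresh the cache, and set $\hat R_t=R(\alpha^t,z_t)$. Otherwise use (3).
2. Compute $\Delta^t$ by (4) and $\alpha^{t+1}$ by (5).
3. If $\langle\Delta^t,\alpha^t-\alpha^{t+1}\rangle\le\epsilon\tau/2$, return $\alpha^{t+1}$.
4. Set $z_{t+1}=z_t-\hat R_t/L$.

If the loop ends, return the last mixture.

### A.2 Convergence Rate

**Assumption 1 (PL condition).** For each $\alpha\in\mathcal A$, the function $g_\alpha$ attains its minimum, satisfies $\|\nabla g_\alpha\|^2\ge2\mu(g_\alpha-\min g_\alpha)$, and has a nonsingular Hessian at its minimizers. The initial model is within distance $D$ of a minimizer of $g_{\alpha^0}$.

**Assumption 2 (Smoothness).** Each $\nabla g_m$ and $\nabla f_m$ is $L$-Lipschitz, and each $\nabla^2g_m$ is $H$-Lipschitz. At the minimizers of every $g_\alpha$, $\|\nabla f\|\le B$.

**Assumption 3 (Mixed derivative).** For $\xi\in\mathcal T$, the map $\sum_m\xi_m\nabla g_m$ is $H\|\xi\|_p$-Lipschitz. At the minimizers of every $g_\alpha$, its norm is at most $\rho\|\xi\|_p$.

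For $p=2$ and $f_m=f$, these follow from Assumptions 1–4 of [1]. For $p=1$, Assumption 3 follows from smoothness and gradient bounds on the individual domains.

Unlike [1], we need no PL condition on the penalized objective. We also drop global boundedness and global Lipschitz continuity of the losses. For $g_\alpha$ on all of $\mathbb R^d$, those two conditions are incompatible with the quadratic growth about a unique minimizer shown next.

**Lemma 1.** *The minimizer $w^*(\alpha)$ is unique, and $A(\alpha):=\nabla^2g_\alpha(w^*(\alpha))\succeq\mu I$. Define*
$$v^*=A^{-1}\nabla f(w^*),\qquad z^*=(w^*,v^*),\qquad s_m(u,v)=-\langle\nabla g_m(u),v\rangle .$$
*Then $\nabla\mathcal H(\alpha)=s(z^*(\alpha))$ as a functional on $\mathcal T$, and $\|\nabla\mathcal H\|_*\le\rho B/\mu$. For $\alpha,\beta\in\mathcal A$ and $\xi=\beta-\alpha$,*
$$\|z^*(\beta)-z^*(\alpha)\|+\|\nabla\mathcal H(\beta)-\nabla\mathcal H(\alpha)\|_*\le C\|\xi\|_p .$$
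*Moreover, for every $z=(u,v)$,*
$$\|s(z)-\nabla\mathcal H(\alpha)\|_*\le H\|v\|\|u-w^*(\alpha)\|+\rho\|v-v^*(\alpha)\|.\tag{7}$$

*Proof.* We use two facts from [24] about an $L$-smooth, $\mu$-PL function $g$ with nonempty solution set $S$. Gradient descent with step $1/L$ contracts $g-\min g$ by the factor $1-\mu/L$. Also $g-\min g\ge\frac\mu2\operatorname{dist}(\cdot,S)^2$, and hence $\|\nabla g\|\ge\mu\operatorname{dist}(\cdot,S)$.

A gradient step has length at most $\sqrt{2(g-\min g)/L}$. The iterates therefore converge locally uniformly in the starting point. Their limit is a continuous map of $\mathbb R^d$ onto $S$, so $S$ is connected. Nonsingular minimizers are isolated, so $S$ is one point. Quadratic growth gives $A\succeq\mu I$.

Next,
$$\mu\|w^*(\beta)-w^*(\alpha)\|\le\|\nabla g_\beta(w^*(\alpha))\|=\Big\|\sum_m\xi_m\nabla g_m(w^*(\alpha))\Big\|\le\rho\|\xi\|_p .$$
Assumptions 2 and 3 now show that $A$, and therefore $v^*$, is $C$-Lipschitz. Expanding the identity $\nabla g_\beta(w^*(\beta))=0$ gives
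$$A(\alpha)\big(w^*(\beta)-w^*(\alpha)\big)=-\sum_m\xi_m\nabla g_m(w^*(\alpha))+\mathcal O(\|\xi\|_p^2).$$
This proves the formula for $\nabla\mathcal H$ and its norm bound. Inequality (7) is immediate from Assumption 3. Applying it at $z=z^*(\beta)$ shows that $\nabla\mathcal H$ is Lipschitz. ∎

Let $V=1+2B/\mu$. Since
$$\Phi^2_m(z)=\int_0^1\nabla^2g_m(u-sv/\gamma)\,v\,ds,\tag{8}$$
the maps $\Phi_m$ and $\Xi_m$ are $C$-Lipschitz on $\{\|v\|\le V\}$, uniformly in $\gamma\ge1$.

We say that $z$ *tracks* $\alpha$ if $\|u-w^*(\alpha)\|\le C_1\tau$ and $\|v-v^*(\alpha)\|\le C_2\tau$. The constants are fixed in the next proof.

**Lemma 2.** *Let $\tau$ be sufficiently small. Then $z_0$ tracks $\alpha^0$. Suppose that $z$ tracks $\alpha$, that $\|\hat R-R(\alpha,z)\|\le\tau$, and that $\|\beta-\alpha\|_p\le\tau$. Then $z^+=z-\hat R/L$ tracks $\beta$, and $\|z^+-z\|\le C\tau$.*

*Proof.* Put $e=u-w^*(\alpha)$, $e'=v-v^*(\alpha)$ and $A=A(\alpha)$. Suppose for now only that $\|e\|\le\mu/H$ and $\|v\|\le V$. Taylor's formula, (8) and $Av^*=\nabla f(w^*)$ give
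$$\|R^1-Ae\|\le\tfrac\mu2\|e\|,\qquad\|R^2-Ae'\|\le(HV+L)(\|e\|+V\tau).\tag{9}$$
We have $\|I-A/L\|\le1-\mu/L$, and $z^*$ is Lipschitz. So for some constant $C_0$, the errors of $z^+$ relative to $z^*(\beta)$ satisfy
$$\|e_+\|\le\Big(1-\frac\mu{2L}\Big)\|e\|+C_0\tau,\qquad\|e'_+\|\le\Big(1-\frac\mu L\Big)\|e'\|+C_0(\|e\|+\tau).\tag{10}$$
Take $C_1=2LC_0/\mu$ and $C_2=2LC_0(C_1+1)/\mu$. Let $\tau$ be so small that $C_1\tau\le\mu/H$ and $C_2\tau\le1$. Then (10) preserves tracking, and (9) gives $\|\hat R\|\le C\tau$.

The first part of the warm-up achieves $\|e\|\le C_1\tau$, by linear convergence and quadratic growth. In the second part, (10) preserves this bound. By induction it also gives $\|e'\|\le(1-\mu/L)^kB/\mu+C_2\tau/2$ after $k$ steps, and in particular $\|v\|\le V$ throughout. Hence $z_0$ tracks $\alpha^0$. ∎

**Lemma 3.** *With probability at least $1-\vartheta$, $\|\hat R_t-R(\alpha^t,z_t)\|\le\tau$ at every executed step.*

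*Proof.* Suppose the bound holds before step $t$. By Lemma 2, the pairs $z_0,\dots,z_t$ track their mixtures, and consecutive pairs are within $C\tau$. Each sample in (3) then satisfies
$$\|X\|\le C\tau+\nu\tau\cdot C(q-1)\tau\le C\tau,$$
by (6) and the inequality $q-1\le(q-1)^2$ for integers. Its conditional mean satisfies
$$\sum_m\xi_m\Phi_m(\bar z)+\mathbb EX=R(\alpha^t,z_t)-R(\alpha^{t-1},z_{t-1}).$$

Stop the process at the first violation. Between two refreshes, the error is then a martingale that starts at zero and has at most $(q-1)n_b$ increments, each of norm at most $C\tau/n_b$. A Hilbert-space martingale with increments bounded by $c_i$ ever reaches norm $\tau$ with probability at most $2\exp(-\tau^2/(2\sum c_i^2))$ [25, Theorem 3.5]. Our choice of $n_b$ makes this at most $2e^{-\iota}$. A union bound over at most $t_{\max}$ refreshes finishes the proof. ∎

**Lemma 4.** *On the event of Lemma 3, $\|\Delta^t-\nabla\mathcal H(\alpha^t)\|_*\le C\tau$ at every step.*

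*Proof.* Let $y=u_t-\bar u$ and $A_m=\nabla^2g_m(\bar u)$. Assumption 2 and (8) give
$$\nabla g_m(u_t)-\nabla g_m(\bar u)=A_my+\mathcal O(\|y\|^2),\qquad\Phi_m^2(\bar z)=A_m\bar v+\mathcal O(\tau).$$
Since $A_m$ is symmetric, the first-order terms cancel:
$$\begin{aligned}\Delta^t_m-s_m(z_t)&=\langle\nabla g_m(u_t)-\nabla g_m(\bar u),v_t\rangle-\langle\Phi^2_m(\bar z),y\rangle\\&=\langle A_my,v_t-\bar v\rangle+\mathcal O(\|y\|^2+\tau\|y\|).\end{aligned}$$
We have $\|z_t-\bar z\|\le C(q-1)\tau$, so each coordinate is at most $C(q-1)^2\tau^2$ in absolute value. By (6), $\|\Delta^t-s(z_t)\|_*\le C\tau$. Now apply (7). ∎

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 returns $\hat\alpha$ with $\mathcal S_p(\hat\alpha)\le\epsilon$ with probability at least $1-\vartheta$. It makes at most*
$$C\min\Big\{M\epsilon^{-2},\ \sqrt{M\log\tfrac{2}{\epsilon\vartheta}}\;\epsilon^{-2}+M\sqrt\nu\,\epsilon^{-3/2}\Big\}$$
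*queries, where $\nu=\sqrt M$ for $p=2$ and $\nu=1$ for $p=1$.*

*Proof.* Work on the event of Lemma 3. If step $t$ does not return, Lemmas 1 and 4 give
$$\mathcal H(\alpha^{t+1})\le\mathcal H(\alpha^t)-\epsilon\tau/2+C\tau^2\le\mathcal H(\alpha^t)-\epsilon\tau/4,$$
once the constant in $\tau=c\epsilon$ is small enough. The oscillation of $\mathcal H$ on $\mathcal A$ is at most $2\rho B/\mu$. Hence the algorithm returns in step 3 for some $t<t_{\max}$.

At that step, take any $\beta\in\mathcal A$ and let $r=\|\beta-\alpha^{t+1}\|_p$. The point $\alpha^t+\frac\tau{\tau+r}(\beta-\alpha^t)$ is feasible in (5). Therefore
$$\langle\Delta^t,\alpha^t-\beta\rangle\le(1+r/\tau)\langle\Delta^t,\alpha^t-\alpha^{t+1}\rangle .$$
With the stopping rule, this gives $\langle\Delta^t,\alpha^{t+1}-\beta\rangle\le\epsilon r/2$. Since $\|\Delta^t-\nabla\mathcal H(\alpha^{t+1})\|_*\le C\tau$, we obtain $\mathcal S_p(\alpha^{t+1})\le\epsilon/2+C\tau\le\epsilon$.

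A refresh and the following $q-1$ steps cost $C(M+(q-1)n_b)\le CM$ queries, by (6). The total, including the warm-up, is at most $CM(\log(2/\epsilon)+\epsilon^{-2}/q)$. Finally, $1/q\le\min\{1,\sqrt{\nu\tau}+\sqrt{\iota/M}\}$. ∎

Setting the query bound equal to $MT$ gives the rates in Section 2.2.

## B Proof of the Lower Bound

Auxiliary notation is local to this appendix, and $|\cdot|$ is the Euclidean norm. Constants $c,C$ depend only on the integers $J,k$ below. The parameter $b$ is a multiple of $8$ that is large compared with these constants.

Let $\sigma(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. It is smooth and satisfies $\sigma'\ge8\sigma(1-\sigma)$. Put $\psi(s)=\int_0^s\sigma$, so that $\psi(s)=s-\frac12$ for $s\ge1$.

Convolve the hat function $(1-|s|)_+$ with a smooth even probability density on $[-1,1]$, and let $\Lambda$ be the $n$-fold tensor product of the result. It is supported in $[-2,2]^n$. The interpolation $E\mapsto\sum_{e\in\mathbb Z^n}E(e)\Lambda(\cdot-e)$ reproduces affine functions, so it changes $\nabla E$ by at most $C\sup\|\nabla^2E\|$. For $e\in\mathbb Z^n$, write $\square_e=e+[-3,3]^n$.

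### B.1 A Landscape with Many Barriers

**Lemma 5.** *Let $J\ge2$, $n=2k+1$ and $b^{J+3}\le N\le b^k$. There are disjoint deterministic sets $\mathcal C_1,\dots,\mathcal C_I\subset\mathbb Z^n$, with $I\ge N/b^2$, whose cubes $\square_e$ lie in $\{|x|<b^{J+8}\}$. There is a random smooth function*
$$F=F^\circ+\sum_{e\in\mathcal C_1\cup\dots\cup\mathcal C_I}\theta_e\Lambda(\cdot-e),\qquad|\theta_e|\le1,$$
*together with random closed sets $Z_i$ and $\sigma$-fields $\mathcal F_i$, such that:*

- *(a) $\|\nabla^2F^\circ\|\le1+Nb^{-2J}$. For $|x|\ge b^{J+8}$, $F=F^\circ=K_0|x|^2$ with a constant $K_0\ge b^{-10}$.*
- *(b) Every point within distance $1$ of $\{|\nabla F|<b^{-9}\}$ belongs to all the $Z_i$.*
- *(c) $\Pr[x\in Z_i\mid\mathcal F_i]\le b^{-k}$ for each $x$.*
- *(d) Outside $Z_i$, $F^\circ$ agrees with a smooth $\mathcal F_i$-measurable function $F_i^\circ$. For $e\in\mathcal C_{i'}$ with $i'<i$, $\theta_e$ is $\mathcal F_i$-measurable. For $e\in\mathcal C_{i'}$ with $i'>i$, either $\theta_e=0$ or $\square_e\subset Z_i$.*

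*Proof.* **Step 1: a random valley.** We first work in coordinates $(t,y)\in\mathbb R\times\mathbb R^{2k}$. For $0\le j\le J$, let $\ell_j=b^{j+1}$ and $\xi_{j,0}=0$. Let $\xi_{j,i}$, $i\ge1$, be independent and uniform in the ball of radius $\ell_j/8$. For $t=(4i+s)\ell_j$, with an integer $i\ge0$ and $s\in[0,4)$, put
$$o_j(t)=(1-\sigma(s-2))\xi_{j,i}+\sigma(s-2)\xi_{j,i+1}.$$
Set $o_j=0$ for $t<0$, and let $Y_j=\sum_{l\ge j}o_l$.

The *bump* with center $Y$ and radius $r$ is $\sigma(2-|y-Y|/r)$. Let $\phi_j$ have center $Y_j(t)$ and radius $b^j$. Then $|Y_0-Y_j|\le b^j/4$, and $\phi_j=1$ on the support of $\phi_{j-1}$.

Let $\Phi_0=\phi_0$. For $j\ge1$, let $\Phi_j=\phi_j$ when $t<0$. When $t=(4i+s)\ell_j$, define $\Phi_j$ as follows.

- For $s\in[0,3]$, $\Phi_j=(1-\sigma(s-1))\phi_j+\sigma(s-1)\phi_{j-1}$.
- For $s\in[3,4]$, $\Phi_j$ is the bump whose center and radius are interpolated linearly, with weight $\sigma(s-3)$, from those of $\phi_{j-1}$ to those of $\phi_j$.

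Each $\Phi_j$ is smooth and supported in $|y-Y_j|\le2b^j$. Every bump used has its center within a quarter of its radius from $Y_0$. All centers and radii move at speed at most $C$.

To assign depths to these profiles, let $S_0(t)=\psi(t+2)$, $S_{J+1}=0$, and
$$S_j(t)=4\ell_j\sum_{i\ge1}\sigma\Big(\frac{t-(4i+2)\ell_j}{\ell_{j-1}}\Big)\quad(1\le j\le J).$$
Put $m_j=2(S_j-S_{j+1})$ for $0\le j\le J$. For $1\le j\le J$ we have $(t-7\ell_j)_+\le S_j\le(t-2\ell_j)_+$. Hence all $m_j\ge0$, with $m_j\le Cb^{j+2}$ for $j<J$, $m_J\le2t_+$, and $m_0\ge3$ for $t\ge0$.

If $j\ge1$ and $S_j'\ne0$, level $j$ has phase $s\in(2,3)$. Because $b$ is even, level $j-1$ then has phase in $(0,1)$. So $\Phi_j=\phi_{j-1}=\Phi_{j-1}$ at such times, and
$$\sum_jm_j'\Phi_j=2S_0'\phi_0.\tag{11}$$

With $\langle y\rangle=\sqrt{1+|y|^2}$, define
$$V=t+2\psi(\langle y\rangle-t),\qquad G=V-\sigma(2-t/N)\sum_jm_j\Phi_j .$$
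For $j\ge1$, the bumps in $\Phi_j$ have radii at least $b^{j-1}$, and their centers and radii have accelerations at most $Cb^{-j}$. So derivatives of $\Phi_j$ of order $l\le2$ are at most $Cb^{l(1-j)}$. Those of $\Phi_0$ are at most $C$. Also $|m_j'|\le Cb$ and $|m_j''|\le C$. Consequently
$$|\nabla G|\le C(b^3+Nb^{1-J}),\qquad\|\nabla^2G\|\le C(b^3+Nb^{2-2J}).\tag{12}$$

**Step 2: $|\nabla G|\ge c/b$ for $t\le N$.** For $t\le0$ we have $\partial_tG=-1-m_0'\phi_0\le-1$. Now let $0\le t\le N$. Let $W$ be the sum of the norms of the $y$-gradients of $V$ and of all the weighted bumps in $G$.

Each of these contributes to $\nabla_yG$ a nonnegative multiple of $y-Y$, where $Y$ is its center and $Y=0$ for $V$. The contribution vanishes unless $|y-Y|\ge2|Y_0-Y|$. For bumps this follows from Step 1. For $V$ it is trivial if $Y_0=0$. Otherwise $t\ge2b$ and $|Y_0|\le t/8$, while $\nabla_yV\ne0$ forces $|y|\ge t/2$.

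All nonzero contributions therefore make an angle of at most $30^\circ$ with $y-Y_0$. Thus $|\nabla_yG|\ge W/2$.

By (11),
$$\partial_tG=1-2\phi_0-2\sigma(\langle y\rangle-t)+E_1+E_2 .$$
Here $E_1$ comes from moving centers and radii, so $|E_1|\le CW$. The term $E_2$ comes from the weights $\sigma(s-1)$, and
$$0\le E_2\le C\sum_{j\ge1}(m_j/\ell_j)(\phi_j-\phi_{j-1}).$$
There are two cases.

- Suppose $\phi_0\le1/4$. Then $|y|\ge1$ whenever $\sigma(\langle y\rangle-t)>0$, so $\sigma(\langle y\rangle-t)\le W$. Hence $\partial_tG\ge\frac12-CW$.
- Suppose $\phi_0>1/4$. Then $W\ge m_0|\nabla_y\phi_0|\ge6(1-\phi_0)$. Only $j=1$ contributes to $E_2$, and $m_1/\ell_1\le Cb$. Hence $\partial_tG\le-1+CbW$.

In both cases $|\nabla G|\ge c/b$.

**Step 3: winding the valley into a ball.** Put $R_0=b^{J+1}$ and $R=b^{J+3}$. In $\mathbb R\times\mathbb C^k=\mathbb R^n$, consider
$$\Gamma_0(s)=\Big(h(s),\ \sigma(s-1)\big(\exp(\mathrm is/b^l)\big)_{l=0}^{k-1}\Big),\qquad h(0)=0,\quad h'=1-(1-R/N)\sigma(s-3).$$
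Its speed lies in $[1,C]$. Let $\Gamma(t)$, $-R\le t\le3N$, be $R\Gamma_0$ parametrized by arclength, with $\Gamma(0)=0$. Only parameters $s\le3N/R\le b^{k-1}$ occur. We have $|\Gamma^{(l)}|\le CR^{1-l}$ for $0\le l\le3$.

The curve stays away from itself:
$$|\Gamma(t)-\Gamma(t')|\ge c\min\{|t-t'|,R/b\}.\tag{13}$$
To see this, use the coordinate $h$ if one of $s,s'$ is at most $2$. Otherwise use the circle $l=0$ when $|s-s'|\le1$, and the circle with $|s-s'|/b^l\in(1/b,1]$ when $|s-s'|>1$.

Let $O(t)$ be the orthonormal normal frame solving $O'=-\Gamma'(\Gamma'')^{\top}O$, equal to the standard frame at $t=0$. On the tube $-2R_0\le t\le3N$, $|y|\le2R_0$, put $\Psi(t,y)=\Gamma(t)+O(t)y$. Then
$$\partial_t\Psi=(1-\langle\Gamma'',Oy\rangle)\Gamma',$$
and the scalar factor lies in $[\frac12,2]$.

The map $\Psi$ is injective. Indeed, if $\Psi(t,y)=\Psi(t',y')=x$, then $|t-t'|\le CR_0$ by (13). Between $t$ and $t'$, the function $|x-\Gamma(\cdot)|^2$ is strictly convex, and it is stationary at both ends. So $t=t'$. The inverse of $\Psi$ has first derivatives at most $C$ and second derivatives at most $C/R$. For $t\le R$, $\Psi$ is the identity.

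Let $K=b(1+N/R^2)$, $U(x)=K|x|^2$, and
$$\chi=\sigma(2-|y|/R_0)\,\sigma(2+t/R_0)\,\sigma(3-t/N).$$
Define $F_0=U+\chi(G-U)$ on the image of the tube, and $F_0=U$ elsewhere. By (12), $\|\nabla^2F_0\|\le CKb^7$. Here the cutoff contributes at most $CKR^2/R_0^2=CKb^4$.

Where $\chi<1$, we have $G=V\le U$. For $t\le R$ this follows from $|x|\ge R_0$ and $V\le|t|+2\langle y\rangle$. For $t\ge R$ it follows from $V=t\le3N$ and $|x|\ge R/2$. The cutoff creates no small gradients:

- If $\chi<1$ and $t\le R$, convexity of $V$ gives $\langle x,\nabla V\rangle\ge V(x)-V(0)\ge\max\{|t|,|y|\}-2\ge|x|/2$. Also $\langle x,\nabla\chi\rangle\le0$. Hence $\langle x,\nabla F_0\rangle\ge|x|/2$.
- If $\chi<1$ and $t\ge R$, then $\langle\Gamma,\Gamma'\rangle\ge cR^2/N$. Since $Oy\perp\Gamma'$, we get $\partial_t(U\circ\Psi)\ge cKR^2/N\ge1$. Also $\partial_t\chi\le0$. Hence $\partial_t(F_0\circ\Psi)\ge1$.
- Off the tube, $|x|\ge R_0$, so $|\nabla U|\ge1$.

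For $t\ge N$ and outside the bumps, $G=t$ on the tube. Together with Step 2, this shows that $|\nabla F_0|\ge c/b$ outside
$$Z_*=\Psi\{N\le t\le2N,\ |y-Y_J(t)|\le2b^J\}.$$

**Step 4: barriers.** A *barrier* is a time $\tau=4\sum_{j=0}^Ji_j\ell_j\le N/2$, where the $i_j$ are nonnegative integers and $i_j<b/8$ for $j<J$. There are at least $cN/b\ge N/b^2$ barriers, and they are at least $4b$ apart. Put $\tau_j=4\sum_{l\ge j}i_l\ell_l$. Then $0\le\tau-\tau_j\le\ell_j/2$.

Call $\xi_{j,i}$ *old* if $4i\ell_j\le\tau$, and *fresh* otherwise. Let $\mathcal F_\tau$ be generated by the old variables, and define
$$Z_\tau=\bigcup_{j=0}^J\Psi\{t\ge\tau_j+3\ell_j,\ |y-Y_j(t)|\le3b^j\}.$$
For $t\ge\tau_j+3\ell_j$, the offset $o_j(t)$ gives weight at least $1/2$ to some fresh variable. Conditioning on all the other variables yields
$$\Pr[x\in Z_\tau\mid\mathcal F_\tau]\le(J+1)(48/b)^{2k}\le b^{-k}.$$

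We next examine which variables $\Phi_j$ depends on, for $j\ge1$.

- Up to time $\tau_j+\ell_j$, it depends only on old variables.
- On $[\tau_j+\ell_j,\tau_j+3\ell_j]$, its part $(1-\sigma(s-1))\phi_j$ depends only on old variables. Its other part is supported in $Z_\tau$, because $\tau_j+\ell_j\ge\tau_{j-1}+3\ell_{j-1}$.
- After that time, all of $\Phi_j$ is supported in $Z_\tau$.

So outside $Z_\tau$, $\Phi_j$ agrees with a smooth $\mathcal F_\tau$-measurable function.

The bump $\phi_0$ depends only on old variables for $t\le\tau+2b$, and it is supported in $Z_\tau$ for $t\ge\tau+3b$. We separate the interval in between by putting
$$E=-\sum_{\tau}\sigma(t-\tau-2b+1)\,\sigma(\tau+3b+1-t)\,m_0\phi_0,\qquad F^\circ=F_0-E.$$
Then $F^\circ$ has the property stated in (d). The function $E$ and its first two derivatives are at most $Cb^2$.

Finally, multiply all lengths by $b^4$ and all values by $b^{-3}$. After this rescaling, $F^\circ$ satisfies (a), and
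$$|E|\le1,\qquad\|\nabla^2E\|\le Cb^{-9},\qquad|\nabla F_0|\ge cb^{-8}\ \text{outside }Z_* .$$
Let $\theta_e=E(e)$. Let $\mathcal C_\tau$ consist of the lattice points of the tube whose original time lies in $[\tau,\tau+4b)$, and number the barriers in increasing order.

Replacing $E$ by its interpolant changes the gradient by at most $Cb^{-9}$. So $|\nabla F|\ge b^{-9}$ outside $Z_*$. The unit neighborhood of $Z_*$ lies in every $Z_\tau$, which gives (b).

Terms of $E$ from barriers before $\tau$ depend only on old variables. Terms from later barriers are supported, in original units, in $\{t\ge\tau+5b,\ |y-Y_0|\le2\}$. A cube $\square_e$ centered there lies in $Z_\tau$. This completes (d). ∎

### B.2 From the Landscape to a Mixture Problem

Let $k=\lceil600/\delta\rceil$, $n=2k+1$ and $M'=M-n$. Let $b$ be the largest multiple of $8$ below $\epsilon^{-\delta/100}$. For small $\epsilon$ we have $b^k\ge\epsilon^{-5}$.

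Each construction below chooses a length $r$ satisfying
$$b^{10}\epsilon\le r\le\sqrt\epsilon,\qquad r\sqrt M\le1/b.\tag{14}$$
Let $J$ be the largest integer with $rb^{J+19}\le1$. Then $3\le J\le k$, so all constants depend only on $\delta$. Put
$$\lambda=b^{10}\epsilon r,\qquad N=b^{2J}r^2/\lambda\ge b^{-50}/(\epsilon r).\tag{15}$$
We have $b^{2J}\le N\le\epsilon^{-2}$, so Lemma 5 applies. Write
$$\tilde F=\lambda F(\cdot/r),\qquad\tilde F^\circ=\lambda F^\circ(\cdot/r),\qquad\Lambda_e(x)=\Lambda(x/r-e).$$
Then $\|\nabla^2\tilde F^\circ\|\le2$. The gradient threshold in (b) becomes $b\epsilon$, and the radius in (a) becomes $rb^{J+8}\le b^{-11}$.

Describe a mixture by $(x,a)$. Here $x_i=\alpha_i-\frac1{2n}$ for $i\le n$, and $a$ is the vector of the last $M'$ weights minus their mean. Thus
$$\alpha_m=a_m+\Big(\frac12-\sum_ix_i\Big)\Big/M'\qquad(m>n).$$
These coordinates distort distances on $\mathcal A$ by a factor at most $\sqrt2$. Let $(x^m,a^m)$ be the coordinates of vertex $m$.

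The model is $w=(\mathsf x,\mathsf a,\zeta)\in\mathbb R^n\times\mathbf 1^\perp\times\mathbb R$, initialized at $0$. The losses are
$$g_m(w)=\tfrac12|w-(x^m,a^m,0)|^2-\zeta\,\sigma(2-|\zeta|/r)\,h_m(\mathsf x),\qquad f_m(w)=f_0(\mathsf x,\mathsf a)+\zeta,$$
with $h_m=0$ for $m\le n$. There are two choices of $f_0$ and $h=(h_m)_{m>n}$.

**Construction I, for $M\le\epsilon^{-2/3}$.** Each coefficient $\theta_e$ is hidden in the average of weakly biased signs. Put
$$r=2\epsilon\sqrt{M'}/b,\qquad\beta=b^{11}/\sqrt{M'},\qquad\kappa=1.$$
Let $\pi_{e,m}=\operatorname{sign}(\beta\theta_e-U_{e,m})$, with the $U_{e,m}$ independent and uniform on $[-1,1]$. Set
$$h_m=r^2\sum_e\pi_{e,m}\Lambda_e,\qquad f_0=\tilde F^\circ(x)+\tfrac12|a|^2 .$$
Let $\hat\theta_e=(\beta M')^{-1}\sum_m\pi_{e,m}$. By Hoeffding's inequality, $|\hat\theta_e-\theta_e|>b^{-10}$ has probability at most $2\exp(-b^2/2)$. There are at most $b^C$ lattice points involved. So with probability at least $9/10$, no such deviation occurs, and we then call the instance *accurate*.

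**Construction II, for $M>\epsilon^{-2/3}$.** Each $\theta_e$ is visible only near a secret vector of weights. Color the lattice by residues modulo $6$. Give each color its own $s=\lfloor M'/(2\cdot6^n)\rfloor$ pairs of domains. Let $\pi_e$ equal $\pm(1,-1)/\sqrt{2s}$ on each pair of its color, with independent uniform signs, and zero elsewhere.

Choose a smooth $\tilde\Lambda$ with values in $[0,1]$, equal to $1$ on $[-2,2]^n$ and supported in $(-3,3)^n$. Put
$$P(x)=\sum_e\tilde\Lambda(x/r-e)\pi_e,\qquad r^2=b^{11}\epsilon/\sqrt{2s},\qquad\kappa=r\sqrt{2s},\qquad h=-\kappa rP,$$
$$f_0=\tilde F^\circ(x)+\frac\kappa2\big(|a|^2+r^2|P(x)|^2\big)+\lambda\sum_e\theta_e\Lambda_e(x)\chi_e(a).$$
Here $\chi_e(a)=\sigma(2-8|a_{[e]}-r\pi_e|/r)$, and $a_{[e]}$ is the restriction of $a$ to the domains of the color of $e$. Overlapping terms of $P$ have different colors. Hence $|P(x)|^2=\sum_e\tilde\Lambda(x/r-e)^2$ is deterministic.

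**The assumptions hold.** In both constructions, (14) follows from the range of $M$. Derivatives of $h_m$ of order $l\le3$ are at most $Cr^{2-l}$. So derivatives of order $l\le3$ of the non-quadratic part of $g_m$ are at most $Cr^{3-l}$. Each $g_m$ is therefore $\frac12$-strongly convex and $2$-smooth, with $C$-Lipschitz Hessian.

If $\sum_m\xi_m=0$, the quadratic parts of $\sum_m\xi_mg_m$ add up to an affine function with gradient of norm at most $|\xi|$. The remainder has first and second derivatives at most $Cr\sqrt M|\xi|$. This gives Assumption 3. Since $\lambda\le r^2$ and $\kappa\le1$, the validation loss is $C$-smooth. Its gradient is at most $C$ on a fixed ball that contains all the minimizers.

**Lemma 6.** *Suppose $\mathcal G_\eta(\hat\alpha)\le\epsilon$ and, in Construction I, that the instance is accurate. Then $x(\hat\alpha)/r\in Z_i$ for every $i$.*

*Proof.* Let $\alpha=\Pi_{\mathcal A}(\hat\alpha-\eta\nabla\mathcal H(\hat\alpha))$, with coordinates $(x,a)$. Then $|\alpha-\hat\alpha|\le\epsilon\le r$. The projection inequality and Lemma 1 give $\mathcal S_2(\alpha)\le C\epsilon$. By Lemma 5(b), it suffices to prove $|\nabla\tilde F(x)|\le C\epsilon$.

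*Reduction to an explicit objective.* Put $\bar h=\sum_m\alpha_mh_m$. At the minimizer of $g_\alpha$ we have $|\zeta|\le Cr^2<r$, so the optimality conditions read
$$\mathsf a=a,\qquad\zeta=\bar h(\mathsf x),\qquad\mathsf x=x+\bar h(\mathsf x)\nabla\bar h(\mathsf x).$$
The correction $\bar h\nabla\bar h$ has size at most $Cr^3$. Its derivative is at most $Cr^2$ in $\mathsf x$, and at most $C\sqrt Mr^3\le Cr^2$ in $\alpha$. Hence $\mathsf x-x$, as a function of $\alpha$, has $C^1$ norm at most $Cr^2\le C\epsilon$.

We have $\mathcal H=f_0(\mathsf x,a)+\bar h(\mathsf x)$, and this expression has bounded first and second derivatives in $(\alpha,\mathsf x)$. So the gradient of
$$\mathcal H_0(x,a):=f_0(x,a)+\bar h(x)$$
is within $C\epsilon$ of that of $\mathcal H$. In particular, $\mathcal H_0$ has feasible slope at most $C\epsilon$ at $\alpha$.

*The point $x$ is small.* Suppose $|x|\ge rb^{J+8}$. There $\mathcal H_0=\tilde F(x)+\frac\kappa2|a|^2$ to first order, and $\langle\nabla\tilde F,x\rangle\ge b\epsilon|x|$. Moving toward the feasible point $(0,0)$ gives
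$$b\epsilon|x|+\kappa|a|^2\le C\epsilon(|x|+|a|)\le C\epsilon|x|+\kappa|a|^2+C\epsilon^2/\kappa .$$
Since $\epsilon/\kappa\le r\le|x|$, this forces $b\le C$, a contradiction. Thus $|x|\le b^{-11}$.

Every small change of $x$ is now feasible if the last $M'$ weights are rescaled proportionally. This changes $a$ by at most $C$ times as much. Therefore
$$|\nabla_x\mathcal H_0|\le C\epsilon+C|\nabla_a\mathcal H_0|.\tag{16}$$
It remains to bound $|\nabla_a\mathcal H_0|$ and $|\nabla_x\mathcal H_0-\nabla\tilde F|$ by $C\epsilon$.

*Construction I.* Since $r^2\beta/2=\lambda$,
$$\mathcal H_0=\tilde F^\circ+\tfrac12|a|^2+\langle a,h\rangle+\Big(1-2\sum_ix_i\Big)\lambda\sum_e\hat\theta_e\Lambda_e .$$
Here $|h|\le Cr^2\sqrt M\le C\epsilon$, because $M\le\epsilon^{-2/3}$. Moving $a$ toward $0$ gives $|a|\le C\epsilon$, and so $|\nabla_a\mathcal H_0|\le C\epsilon$. Accuracy then gives
$$|\nabla_x\mathcal H_0-\nabla\tilde F|\le C\big(|a|r\sqrt M+b^{-10}\lambda/r+\lambda\big)\le C\epsilon .$$

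*Construction II.* The entries of $P$ sum to zero, so
$$\mathcal H_0=\tilde F^\circ+\frac\kappa2|a-rP|^2+\lambda\sum_e\theta_e\Lambda_e\chi_e .$$
The point $(x,rP(x))$ is feasible, since $r/\sqrt{2s}\le1/(4M')$ by (14). Moving toward it gives
$$\kappa|a-rP|\le C\epsilon+C\lambda/r\le Cb^{10}\epsilon .$$
As $\kappa r=b^{11}\epsilon$, we obtain $|a-rP|<r/8$. Hence $\chi_e=1$ near $a$ for every $e$ with $x\in\operatorname{supp}\Lambda_e$.

The last sum therefore has zero $a$-gradient, and the same move now gives $|\nabla_a\mathcal H_0|=\kappa|a-rP|\le C\epsilon$. Since $r\|\nabla P\|\le C$, we also get $|\nabla_x\mathcal H_0-\nabla\tilde F|\le C\epsilon$. ∎

### B.3 Counting Queries

*Proof of Theorem 2.* It suffices to treat deterministic algorithms on the random instance. Regard the output as one more query, with $\mathsf x=x(\hat\alpha)$. Let $Q\le\epsilon^{-4}$ be the resulting query budget.

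A query *hits* $Z_i$ if $\mathsf x/r\in Z_i$. It *touches* $e$ if $\mathsf x/r\in\square_e$, so it touches at most $7^n$ lattice points. Put $q=\lfloor M/b^{23}\rfloor$. Let $\mathcal E_i$ be the event that some query hits $Z_i$, and that at most $q$ queries before the first hit touch $\mathcal C_i$. We claim
$$\Pr[\mathcal E_i]\le1/10.\tag{17}$$
In the auxiliary runs below, the $(q+1)$-st query touching $\mathcal C_i$ is issued but not answered, and the run stops there.

*Construction I.* Strengthen the oracle so that a query to domain $m$ returns the value and gradient of $F^\circ$ and all touched signs $\pi_{e,m}$.

In run A, replace $F^\circ$ by $F_i^\circ$, and set $\theta_e=0$ on $\mathcal C_{i'}$ for $i'>i$, keeping the same $U_{e,m}$. By Lemma 5(d), run A agrees with the true run until it stops or first hits $Z_i$. So $\mathcal E_i$ implies that run A hits $Z_i$.

In run B, also set $\theta_e=0$ on $\mathcal C_i$. Its queries depend only on $\mathcal F_i$ and on independent randomness. By Lemma 5(c), it hits $Z_i$ with probability at most $Qb^{-k}\le\epsilon$.

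Condition on the whole landscape. The two runs read at most $7^nq$ signs whose laws differ, and each contributes relative entropy at most $\beta^2$. By the chain rule and Pinsker's inequality, their transcripts are within total variation $\sqrt{7^nq\beta^2/2}\le Cb^{-1/2}$. This proves (17).

*Construction II.* In the auxiliary run, replace $F^\circ$ by $F_i^\circ$, and delete from $f_0$ the terms $\theta_e\Lambda_e\chi_e$ with $e\in\mathcal C_{i'}$, $i'\ge i$. Say that a query *opens* $e$ if it touches $e$ and $|\mathsf a_{[e]}-r\pi_e|\le r/4$.

By Lemma 5(d), this run agrees with the true run until it stops, hits $Z_i$, or opens a point of $\mathcal C_i$. As above, it hits $Z_i$ with probability at most $\epsilon$.

For $e\in\mathcal C_i$, each answered query touching $e$ depends on at most one sign of $\pi_e$, and other answers depend on none. Reveal these signs to the algorithm. At every moment, at least $s-q\ge s/2$ signs of $\pi_e$ remain independent and uniform.

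A pair on which $\mathsf a$ has nonpositive inner product with $\pi_e$ contributes at least $r^2/s$ to $|\mathsf a_{[e]}-r\pi_e|^2$. Opening $e$ therefore requires at most $s/16$ such pairs. Their conditional expected number is at least $s/4$. By Hoeffding's inequality, the chance of opening is at most $\exp(-s/15)$. A union bound over at most $7^nQ$ attempts proves (17).

*Conclusion.* By (15), $I\ge b^{-52}/(\epsilon r)$. Hence
$$\frac{qI}{2\cdot7^n}\ge\frac{M}{b^{76}\epsilon r}.$$
In Construction I we have $r\le\epsilon\sqrt M$, and $\sqrt M\epsilon^{-2}$ is the larger term of the claimed bound. In Construction II we have $r\le b^6\sqrt\epsilon M^{-1/4}$, and $M^{5/4}\epsilon^{-3/2}$ is the larger term. Since $\epsilon^\delta\le b^{-100}$, in both cases $Q\le qI/(2\cdot7^n)$.

At least half of the sets $\mathcal C_i$ are therefore touched by at most $q$ queries. If the output lies in every $Z_i$, at least $I/2$ of the events $\mathcal E_i$ occur. By (17) and Markov's inequality, this has probability at most $1/5$. Lemma 6 now bounds the success probability by $1/5+1/10<1/3$. Averaging over the algorithm's randomness yields a fixed instance with the same bound. ∎

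## C Limitations and Future Work

1. The results count queries with exact per-domain gradients. The cache takes $\mathcal O(Md)$ memory, and using it takes $\mathcal O(Md)$ arithmetic per step. We report no experiments.
2. The dependence on the regularity constants is not optimized. For $p=2$, the constants of Assumption 3 can grow with $M$ on some instances, as can their counterparts in [1]. The case $p=1$ avoids this.
3. Theorem 2 covers $p=2$ and $\epsilon^{-\delta}\le M\le\epsilon^{-2+\delta}$. We do not prove optimality for $p=1$. We also do not claim it for constant $M$ as $\epsilon\to0$, where the fixed-dimension methods of Section 3 have smaller exponents.
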